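# A Short Proof of Logarithmic Regret for Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—For bandits with knapsacks (BwK) with deterministic costs, Ren, Liu and Shroff showed that their algorithm BNPA has regret of order $n\log T/\Delta$, with no factor for the number of resources. We give a shorter, self-contained proof of their theorem for the same algorithm. Probability enters through one exponential moment bound for a single arm. The triangle inequality transfers it to all mixtures of arms, and an explicit completion of the first-phase pull counts accounts for the budgets. The proof yields a finite-time bound and lowers the constant 36 in the theorem to 9.**

***Index Terms*—bandits with knapsacks, upper confidence bounds, distribution-dependent regret**

## I. INTRODUCTION

### A. Background

In BwK [2], every pull of an arm earns a random reward and spends several resources, and play ends when one of them is exhausted. Good policies generally mix arms. Bounding the pulls of bad arms is therefore not enough, since a learner can also lose by exhausting one resource while others remain.

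Ren, Liu and Shroff [11] address this difficulty with a two-phase algorithm, BNPA. Their regret proof has seven steps and rests on a five-step concentration proof and five further lemmas. This paper reaches the same conclusion with two lemmas and four short steps.

### B. Problem Formulation

**Notations.** Vectors are compared coordinatewise. We write $\mathbf 1$ for the all-ones vector, $\mathbf e_x$ for the $x$-th unit vector, $a\vee b$ for $\max\{a,b\}$, and $a^+$ for $a\vee 0$.

**Arms.** We use the model of [11]. Arm $x\in[n]$, where $n\ge2$, has i.i.d. rewards in $[0,1]$ with unknown mean $\mu_x$. Different arms are independent. For $\boldsymbol\xi\in\mathbb R_+^n$, put $\mu(\boldsymbol\xi):=\sum_x\xi(x)\mu_x$.

**Resources.** A pull of $x$ spends a fixed amount $\lambda_x(j)\in[0,1]$ of resource $j\in[d]$, whose budget is $B(j)=Tb(j)>0$. Resource $d$ is time, so $\lambda_x(d)=b(d)=1$ and $T$ is an integer. Arm $n$ is a dummy that earns nothing and spends only time. Define the *load* of $\boldsymbol\xi\in\mathbb R^n_+$, and the load of one pull of every arm, by
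$$\|\boldsymbol\xi\|:=\max_{j\in[d]}\frac1{b(j)}\sum_x\xi(x)\lambda_x(j),\qquad \kappa:=\|\mathbf 1\|.$$
The load is monotone, homogeneous and subadditive. It is at least $\|\boldsymbol\xi\|_1$, so $\kappa\ge n$. Play ends as soon as the vector of pull counts has load at least $T$. We call the final count vector $\mathbf N^{\rm end}$.

**Regrets.** Let $\mu^*$ be the maximum of $\mu(\cdot)$ on the polytope $\mathcal D:=\{\mathbf s\ge0:\|\mathbf s\|\le1\}$. Before the last pull the counts lie in $T\mathcal D$, so no policy earns more than $T\mu^*+1$ in expectation. We bound
$$\overline{R_g}:=T\mu^*+1-\mathbb E\,\mu(\mathbf N^{\rm end}),$$
which is at least the regret against the best policy.

**Additional Assumptions.** As in [11], the set $\mathcal B$ of extreme points of $\mathcal D$ contains exactly one maximizer $\mathbf s^*$. It is then the only maximizer in $\mathcal D$. Hence $\mu^*>0$. Also $\|\mathbf s^*\|_1=1$, since otherwise we could add weight to the dummy arm.

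### C. Main Results

Theorem 3 below contains Theorem 3 of [11] for the whole range of the phase parameter $\epsilon$, with 9 in place of 36. It also makes the lower-order terms explicit. Changing one inequality gives Theorem 4 of [11]. The only outside probabilistic result we use is Ville's inequality.

### D. Related Works

Distribution-free bounds for BwK were obtained in [1], [2]. The logarithmic bounds of [3] for deterministic costs grow with $d$, and those of [12] need an optimal policy that uses a single arm. The authors of [7] allow random costs under a nondegeneracy condition, with polynomial dependence on $d$. We know of no proof of the BNPA bound other than the one in [11].

We keep three ideas from [11]: bounding the excess pulls of each arm, padding that excess to a multiple of a suboptimal extreme point, and summing confidence radii in the second phase as in [1]. Everything we need from them is proved here.

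Our probabilistic tools also have precedents. Tail bounds for the square root of an empirical mean go back to [10], and the related Hellinger distance is used for bandit indices in [8]. Lemma 1 uses the peeling technique found in [4]. Sums of count-weighted deviations over the arms are studied in [5], [9].

## II. PRELIMINARIES

With the confidence radius of [6], the index used by BNPA is
$$U_L(\hat\nu,m):=\hat\nu+\sqrt{L\hat\nu/m}+L/m .$$
Let $\hat\mu_{x,k}$ be the average of the first $k$ rewards of arm $x$. Define
$$Z_x:=\max_{1\le k\le T}k\big(\sqrt{\hat\mu_{x,k}}-\sqrt{\mu_x}\big)^2,\qquad Z:=\sum_xZ_x .$$
The $Z_x$ are independent and do not depend on the algorithm. The following lemma, proved in Appendix A, is our only probabilistic estimate.

**Lemma 1.** *For every arm $x$, $\ \mathbb E\,e^{Z_x/4}\le\rho:=\sqrt{8\log_2(2T)}$.*

Square roots are convenient because the index is almost a perfect square.

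**Lemma 2.** *Let $\nu,\hat\nu,L\ge0$ and $m>0$. If $m(\sqrt{\hat\nu}-\sqrt\nu)^2\le L/4$, then*
$$\sqrt\nu\le\sqrt{U_L(\hat\nu,m)}\le\sqrt\nu+\tfrac32\sqrt{L/m}.$$

*Proof.* Put $r=\sqrt{L/m}$. Then $|\sqrt{\hat\nu}-\sqrt\nu|\le r/2$ and $(\sqrt{\hat\nu}+r/2)^2\le U_L(\hat\nu,m)\le(\sqrt{\hat\nu}+r)^2$. $\square$

## III. ALGORITHMS AND REGRET BOUNDS

**Notations.** At the start of iteration $t$, arm $x$ has count $N_x^t$ and empirical mean $\hat\mu_x^t$. For $\mathbf s\in\mathcal B$, put
$$M^t(\mathbf s):=\min_{x:\,s(x)>0}\frac{N_x^t}{s(x)},\qquad\hat\mu^t(\mathbf s):=\sum_xs(x)\hat\mu^t_x,\qquad\Delta_{\mathbf s}:=\mu^*-\mu(\mathbf s).$$
Let $\mathbf s_x$ maximize $s(x)/\Delta_{\mathbf s}^2$ over $\mathcal B\setminus\{\mathbf s^*\}$. If no suboptimal extreme point uses arm $x$, then $x$ is omitted from all sums involving $\mathbf s_x$. Set
$$G:=\sum_x\mu^*/\Delta_{\mathbf s_x},\qquad H:=\sum_x\mu^*/\Delta_{\mathbf s_x}^2 .$$
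We have $G,H\ge1$, because $\mathbf e_n$ is a suboptimal extreme point and all gaps are at most $\mu^*\le1$.

Fix a constant $c\ge24$ and put $L:=c\log T$. This covers the choice $c=c_p\ge24e^3p/(2e-1)^2$ of [11] for every $p\ge1$.

**Basic idea.** After the first phase, the count vector lies between $M\mathbf s^*$ and $M\mathbf s^*+\mathbf y+\mathbf 1$. Here $M$ is random, but $\mathbf y$ is a fixed vector with load at most $9LH$, and it earns exactly $9LG$ less than $9LH\,\mathbf s^*$. If the upper vector fits in the budget, we fill it up with $\mathbf s^*$ and obtain a nearly optimal plan that contains all past pulls. If it does not fit, then $M$ is already close to $T$. In both cases, the second phase only has to compete with one explicit plan.

**Algorithm.** We restate the algorithm of [11]. Ties are broken arbitrarily, and execution halts whenever play ends. The point $\mathbf 0\in\mathcal B$ has index $0$ and is never selected.

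> **Algorithm 1** BNPA [11], with parameter $\epsilon\in[0,1/2]$.
>
> 1. Pull every arm once.
> 2. *First loop.* Select $\mathbf s^t\in\mathcal B$ maximizing $U_L(\hat\mu^t(\mathbf s),M^t(\mathbf s))$, and pull an arm attaining the minimum in $M^t(\mathbf s^t)$. Repeat until the counts have load at least $(1-\epsilon)T$.
> 3. Let $B'(j)$ be the remaining budgets, $T':=B'(d)$, and $L':=c\log T'$. Set $q_x=0$ for all $x$.
> 4. *Second loop.* Select $\mathbf s^t\ge0$ maximizing $\sum_xs(x)U_{L'}(\hat\mu^t_x,N^t_x)$ subject to $\sum_xs(x)\lambda_x(j)\le B'(j)/T'$ for all $j\in[d]$. Add $s^t(x)$ to each $q_x$. For each $x$ with $q_x\ge1$, pull $x$ and subtract 1 from $q_x$. Repeat until play ends.

**Theorem 3.** *Let*
$$\Gamma:=9LG\vee\mu^*(9LH-\epsilon T),\qquad K:=\epsilon T+9LH+\kappa,$$
$$F(u):=11\sqrt{cnu\log u}+7cn\log^2u .$$
*For every $T$ and every $\epsilon\in[0,1/2]$, BNPA satisfies*
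$$\overline{R_g}\le\Gamma+F(K)+4\kappa+n\rho+\rho^n/\sqrt T. \tag{1}$$
*Consequently, once $\log T\ge\kappa^2$,*
$$\overline{R_g}\le O\Big(G\log T+\sqrt{n(\epsilon T+H\log T)\log(\epsilon T+H\log T)}\Big)+\mu^*(9cH\log T-\epsilon T)^+, \tag{2}$$
*where the hidden constant depends only on $c$. If moreover $9cH\log T\le\epsilon T=O(H\log T)$, then*
$$\overline{R_g}=O\Big(G\log T+\sqrt{nH\log T\,\log(H\log T)}\Big). \tag{3}$$

The proof is in Appendix B.

**Remark.** *i)* The condition $\log T\ge\kappa^2$ is already implicit in [11], whose Eq. (21) treats $\sum_x1/s_x(x)$ as $o(\sqrt{\log T})$. Indeed, $\kappa\le\sum_x\|\mathbf e_x\|\le1+\sum_x1/s_x(x)$. To see this, note that $s_x(x)\|\mathbf e_x\|\le\|\mathbf s_x\|\le1$. For an omitted arm, the extreme point $\mathbf e_x/\|\mathbf e_x\|$ must be $\mathbf s^*$, so there is at most one such arm and its load is 1.

Some such condition is necessary. Take $d=2$, $B(1)=1$ and $\epsilon=0$. Besides the dummy, let one arm have reward 1 and cost $1/T$, and another have reward 0 and cost 1. Every suboptimal extreme point has gap 1, so the right side of (2) is $O(\log T)$. Yet the initial pulls end the play, and the regret is at least $T-1$.

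*ii)* The proof in [11] takes its confidence exponent sufficiently large, and a lower bound on $c$ is indeed necessary. Take $d=1$, $\epsilon=0$ and $c\le1/4$, with a Bernoulli$(1/2)$ arm and an arm of constant reward $1/4$. With probability $2^{-\lceil4L\rceil}$, the better arm starts with $\lceil4L\rceil$ zeros and receives no pulls beyond these. The regret is therefore $\Omega(T^{1-\log2})$.

*iii)* The variant BNPA-v2 of [11] maximizes the linear index $\sum_xs(x)U_L(\hat\mu_x^t,N_x^t)$ in the first loop. Appendix C shows that the same proof covers it.

**Theorem 4.** *BNPA-v2 satisfies Theorem 3 with $G$ and $H$ replaced throughout by $dG$ and $dH$.*

## IV. CONCLUSION

Two observations shorten the analysis of BNPA. On the square-root scale, concentration for mixtures follows from concentration for single arms by the triangle inequality. This needs no union bound over extreme points and no separate treatment of random sample sizes. Padding the first-phase counts by a fixed vector then replaces the comparison of linear programs at several budgets by one explicit feasible plan.

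## APPENDIX

### A. Proof of Lemma 1

Ville's inequality [13] states that a nonnegative supermartingale with $Y_0=1$ satisfies $\mathbb P\{\sup_kY_k\ge h\}\le1/h$ for all $h>0$.

Write $\mu=\mu_x$, $\hat\mu_k=\hat\mu_{x,k}$ and $\ell=\log_2(2T)$. We may assume $\mu>0$, since otherwise $Z_x=0$. For $a>0$ and a reward $R$ of this arm, convexity gives $\mathbb E(a/\mu)^R\le1+a-\mu\le e^{a-\mu}$. Hence
$$Y_k^a:=\exp\big\{k\,[\hat\mu_k\log(a/\mu)-a+\mu]\big\},\qquad Y_0^a:=1,$$
is a supermartingale. If $a$ lies between $\mu$ and $\hat\mu_k$, then
$$\tfrac1k\log Y^a_k\ge a\log(a/\mu)-a+\mu\ge(\sqrt a-\sqrt\mu)^2, \tag{4}$$
where the last step uses $\log(a/\mu)\ge2(1-\sqrt{\mu/a})$.

Fix $u>0$. Consider the at most $2\ell$ numbers $a>0$ with $\sqrt a=\sqrt\mu\pm\sqrt{u/(2m)}$, where $m\in\{1,2,4,\dots\}$ and $m\le T$. If $Z_x>u$, then $|\sqrt{\hat\mu_k}-\sqrt\mu|>\sqrt{u/(2m)}$ for some such $m$ and some $k\in[m,2m)$. One of the numbers $a$ belonging to this $m$ then lies between $\mu$ and $\hat\mu_k$, and (4) gives $Y_k^a\ge e^{u/2}$.

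By Ville's inequality, $\mathbb P\{Z_x>u\}\le2\ell e^{-u/2}$. Therefore
$$\mathbb E\,e^{Z_x/4}\le\int_0^\infty\min\{1,2\ell/h^2\}\,dh=\sqrt{8\ell}.\qquad\square$$

### B. Proof of Theorem 3

If $T\le2\kappa$, then $\overline{R_g}\le T+1\le4\kappa$ and (1) holds. So let $T>2\kappa$, in which case the initial pulls have load less than $(1-\epsilon)T$. Steps 1–3 are deterministic and assume $Z\le L/4$.

**Step 1** bounds the counts in the first loop. For nonzero $\mathbf s\in\mathcal B$, apply the Euclidean triangle inequality to the vectors $(\sqrt{s(x)\hat\mu_x^t})_x$ and $(\sqrt{s(x)\mu_x})_x$. Since $M^t(\mathbf s)s(x)\le N^t_x$, we get
$$M^t(\mathbf s)\Big(\sqrt{\hat\mu^t(\mathbf s)}-\sqrt{\mu(\mathbf s)}\Big)^2\le\sum_xN_x^t\Big(\sqrt{\hat\mu_x^t}-\sqrt{\mu_x}\Big)^2\le Z\le L/4 .$$
So Lemma 2 applies to all these indices. The selected point $\mathbf s=\mathbf s^t$ has index at least that of $\mathbf s^*$, whence
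$$\sqrt{\mu^*}-\sqrt{\mu(\mathbf s)}\le\tfrac32\sqrt{L/M^t(\mathbf s)}. \tag{5}$$
Multiplying by $\sqrt{\mu^*}+\sqrt{\mu(\mathbf s)}\le2\sqrt{\mu^*}$ and squaring gives $M^t(\mathbf s)\Delta_{\mathbf s}^2\le9L\mu^*$.

Define $W:=9LH$ and $\mathbf y:=\sum_x(9L\mu^*/\Delta_{\mathbf s_x}^2)\,\mathbf s_x$. Then
$$\|\mathbf y\|\le W,\qquad\mu(\mathbf y)=W\mu^*-9LG .$$
Let $\mathbf N$ and $M$ be the count vector and the value of $M^t(\mathbf s^*)$ when the first loop ends. Just before any pull of arm $x$ in this loop, its count equals $s^t(x)M^t(\mathbf s^t)$. If $\mathbf s^t=\mathbf s^*$, this is at most $Ms^*(x)$. Otherwise it is at most $9L\mu^*s^t(x)/\Delta^2_{\mathbf s^t}\le y(x)$, by the choice of $\mathbf s_x$. Arms not pulled in the loop have count 1. Hence
$$M\mathbf s^*\le\mathbf N\le M\mathbf s^*+\mathbf y+\mathbf 1. \tag{6}$$

**Step 2** constructs a plan $\mathbf v\ge0$ for the remaining budget. The stopping rule and (6) give
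$$(1-\epsilon)T\le\|\mathbf N\|\le(1-\epsilon)T+\kappa,\qquad\|\mathbf N\|\le M+W+\kappa .$$
In particular, $T'=T-\|\mathbf N\|_1\le T-M\le K$.

*Case 1: $M+W+\kappa<T$.* Define $\mathbf v$ by
$$\mathbf N+\mathbf v=(T-W-\kappa)\mathbf s^*+\mathbf y+\mathbf 1 .$$
Then $\mathbf v\ge0$ by (6), and $\mu(\mathbf N+\mathbf v)\ge(T-\kappa)\mu^*-9LG$.

*Case 2: $M+W+\kappa\ge T$.* Let $\mathbf v:=(T-\|\mathbf N\|)^+\mathbf s^*$. Then
$$\mu(\mathbf N+\mathbf v)\ge(M+\epsilon T-\kappa)\mu^*\ge(T-2\kappa)\mu^*-(W-\epsilon T)\mu^* .$$

In both cases,
$$\mu(\mathbf N)+\mu(\mathbf v)\ge T\mu^*-\Gamma-2\kappa. \tag{7}$$
Moreover, unless $\mathbf v=\mathbf 0$, we have $\|\mathbf N\|<T$ and, by subadditivity, $\|\mathbf N+\mathbf v\|\le T$.

**Step 3** shows that the second loop earns almost as much as $\mathbf v$:
$$\mu(\mathbf v)-\mu(\mathbf N^{\rm end}-\mathbf N)\le F(K)+n+1+\sum_xe^{Z_x/4}. \tag{8}$$
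We may assume $\mathbf v\neq\mathbf 0$. Then the second loop starts with all $B'(j)>0$, and $\mathbf v/T'$ is feasible for its linear program. The constraint $j=d$ of that program reads $\|\mathbf s\|_1\le1$, so $\mu(\mathbf v)\le T'$.

If some $Z_x$ exceeds $L'/4\ge6\log T'$, then $T'\le e^{Z_x/4}$ and (8) holds. Otherwise, Lemma 2 gives for every arm
$$\mu_x\le U_{L'}(\hat\mu^t_x,N^t_x)\le\mu_x+f(N_x^t),\qquad f(k):=3\sqrt{L'/k}+\tfrac94L'/k .$$
By the choice of $\mathbf s^t$, it follows that
$$\mu(\mathbf v)/T'\le\mu(\mathbf s^t)+\sum_xs^t(x)f(N_x^t). \tag{9}$$

Number the iterations of this loop from 1, and put $\mathbf Q_t:=\mathbf s^1+\dots+\mathbf s^t$. The first $t$ iterations pull arm $x$ exactly $\lfloor Q_t(x)\rfloor$ times and spend at most $tB'(j)/T'$ of resource $j$. So the first $T'-1$ iterations are completed. In each of them,
$$N_x^t\ge1+\lfloor Q_{t-1}(x)\rfloor\ge(1+Q_t(x))/3 .$$
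Let $\mathbf Q:=\mathbf Q_{T'-1}$, so that $\|\mathbf Q\|_1\le T'-1$. Since $f$ is nonincreasing,
$$\sum_{t<T'}s^t(x)f(N_x^t)\le\int_0^{Q(x)}f\Big(\frac{1+u}3\Big)du\le11\sqrt{L'Q(x)}+7L'\log T' .$$
By Cauchy–Schwarz, these bounds sum over $x$ to at most $F(T')\le F(K)$. Summing (9) over $t<T'$ now gives $\mu(\mathbf v)-1\le\mu(\mathbf Q)+F(K)$. Since $\mu(\mathbf N^{\rm end}-\mathbf N)\ge\mu(\mathbf Q)-n$, this proves (8).

**Step 4** takes expectations. If $Z\le L/4$, combine (7) and (8) and use $n+2\le2\kappa$. If instead $Z>L/4\ge6\log T$, then $T\mu^*\le T\le e^{Z/4}/\sqrt T$. So on every sample path,
$$T\mu^*+1-\mu(\mathbf N^{\rm end})\le\Gamma+F(K)+4\kappa+\sum_xe^{Z_x/4}+\frac1{\sqrt T}\prod_xe^{Z_x/4}.$$
Lemma 1 and the independence of the $Z_x$ give (1).

Finally, suppose $\log T\ge\kappa^2$, so that $n\le\kappa\le\sqrt{\log T}$. Since $\rho=O(\sqrt{\log T})$, the last three terms of (1) are $O(\log T)$, and hence $O(G\log T)$. Since $H\ge1$, we have $K=\Theta(\epsilon T+H\log T)$ and $n\le\sqrt K$. Thus
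$$n\log^2K\le\sqrt n\,K^{1/4}\log^2K=O(\sqrt{nK}),$$
and $F(K)=O(\sqrt{nK\log K})$. Together with $\Gamma\le9LG+\mu^*(9LH-\epsilon T)^+$, this gives (2), of which (3) is a special case. $\square$

### C. Proof of Theorem 4

Suppose $Z\le L/4$, so that Lemma 2 applies to every arm. An extreme point $\mathbf s$ has at most $d$ nonzero coordinates, so $\sum_xs(x)/N_x^t\le d/M^t(\mathbf s)$. The Euclidean triangle inequality then gives
$$\sqrt{\mu(\mathbf s)}\le\Big(\sum_xs(x)U_L(\hat\mu_x^t,N_x^t)\Big)^{1/2}\le\sqrt{\mu(\mathbf s)}+\tfrac32\sqrt{dL/M^t(\mathbf s)} .$$
Hence (5) holds with $dL$ in place of $L$. Appendix B uses the first-loop index only through (5), so it applies with $\mathbf y$, $W$, $G$ and $H$ multiplied by $d$. $\square$
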